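# One game against all tolls: A short proof of the optimal local toll theorem for congestion games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paccagnan, Chandan, Ferguson and Marden showed that, in congestion games with at most $n$ unweighted users and latencies generated by finitely many nonnegative basis functions, an optimal local tolling mechanism is linear and is obtained from one linear program per basis function. We give a short, self-contained proof of this theorem, in the form in which it appears in their journal article. The proof uses no duality theorem, no approximation or limit, and no reduction from nonlinear to linear mechanisms. A greedy recursion solves the linear program, and one telescoping identity turns its tight constraints into a game whose inefficient allocation is a Nash equilibrium under every local mechanism. A single instance therefore certifies optimality. As in the original theorem, action sets are arbitrary families of edge sets, and users may be indifferent at equilibrium.

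---

Users who share a congestible infrastructure choose what is best for themselves, and the outcome can be far more costly than a coordinated one. Tolls are the classical remedy. The easiest tolls to deploy are *local*: the charge on an edge is computed from the latency function of that edge alone. Paccagnan, Chandan, Ferguson and Marden (1, 2) determined the best worst-case guarantee that local tolls can offer, together with tolls that achieve it. The guarantee follows from a few lines of smoothness. The difficulty lies in showing that no other mechanism does better, which prompts two questions:

- Can optimality be proved without first computing the efficiency of each competing mechanism?
- Is there one instance on which no local mechanism beats the guarantee?

We answer both affirmatively, with the same argument.

A congestion game (3) consists of finitely many users, a finite set of edges $E$, a nonempty action set $A_i\subseteq 2^E$ for each user $i$, and a nonnegative latency function $\ell_e$ for each edge. In an allocation $a=(a_i)_i$, let $|a|_e$ be the number of users who select $e$. If edge $e$ carries the toll function $\tau_e$, the system cost and the cost of user $i$ are

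$$
SC(a)=\sum_{e\in E}|a|_e\,\ell_e(|a|_e),\qquad C_i(a)=\sum_{e\in a_i}\big[\ell_e(|a|_e)+\tau_e(|a|_e)\big],
$$

where unused edges contribute zero. An allocation is a Nash equilibrium if no user can strictly lower her cost by changing her own action. Such an allocation always exists (3).

**Main Contributions.**

- We prove the optimal local toll theorem from first principles, for every finite $n$ and all nonnegative bases, monotone or not. The proof consists of three short lemmas.
- We construct one game, depending only on $n$ and the bases, on which no local mechanism beats the optimal guarantee. All its edges have the same latency.
- We express the optimal guarantee as the extreme value of a finite list of explicit ratios.

**Review of Earlier Proofs.** Local tolls for affine latencies were studied in (5). The general theorem was stated in (1) and given its final form in (2, Thm. 1), whose proof is the simplest we know of. That proof first reduces nonlinear mechanisms to linear ones, using a lemma that approximates arbitrary games by games with integer coefficients. It then imports an exact formula for the price-of-anarchy of a given linear mechanism, and optimizes that formula. The formula is itself a theorem, proved by linear programming duality in (6) and through generalized smoothness in (7). In both cases the matching instance is tailored to the tolls under study.

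Several of our ingredients come from earlier work. The upper bound (Lemma 1) is the usual smoothness argument (7, 8) and is not new. The description of an edge by a triple of integers, and the cyclic assignment of users to edges, follow (9); cyclic instances go back to (10, 11). A recursion for the optimal tolls is derived in (2, Thm. 2), after the main theorem and for positive, convex, strictly increasing bases. Gairing (12) earlier paired a recursively defined utility rule with a matching lower bound in covering games.

Layered instances with indifferent users appear in load balancing (13, 14). It is observed in (2, footnote 4) that the instance of (13) withstands nonnegative tolls, which gives the lower bound of about $2.012$ for affine latencies and unboundedly many users. This is the closest precedent for our lower bound. More recently, (15) showed that users are indifferent in the worst-case instances of a given mechanism; that work cites the optimality of linear tolls rather than reproving it.

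What we add is the observation that, for every basis and every $n$, the tight constraints of a greedy recursion can be given integer weights that make the tolls cancel. This one step replaces both the reduction and the imported formula.

## Results

Fix $n\ge1$ and basis functions $b_1,\dots,b_m:\{1,\dots,n\}\to\mathbb R_{\ge0}$. A basis that is identically zero generates nothing and is discarded. Let $\mathcal L$ be the set of latencies $\ell=\sum_j\alpha_jb_j$ with all $\alpha_j\ge0$. If $\ell$ has several such representations, fix any one. Let $\mathcal G$ be the class of games with at most $n$ users and latencies in $\mathcal L$.

A *local mechanism* is any map $T$ that assigns to each $\ell\in\mathcal L$ a toll function $T(\ell):\{1,\dots,n\}\to\mathbb R$. It need not be linear, and its tolls may have either sign. Its price-of-anarchy (4) is

$$
\mathrm{PoA}(T)=\sup_{G\in\mathcal G}\frac{\mathrm{NashCost}(G,T)}{\mathrm{MinCost}(G)}.
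$$

The numerator is the largest system cost of a Nash equilibrium under the tolls $\tau_e=T(\ell_e)$, and the denominator is the smallest system cost of any allocation. We read $0/0$ as $1$, and a positive number divided by $0$ as $\infty$.

**Optimal Local Tolls.** Let
$$
\mathcal I=\{(x,y,z)\in\mathbb Z_{\ge0}^3:\ 1\le x+y+z\le n\}.
$$
For a basis $b$, write $c(u)=u\,b(u)$ and $c(0)=0$. With the convention $f(0)=f(n+1)=0$, consider the linear program

$$
\begin{aligned}
\max_{f\in\mathbb R^n,\ \rho\in\mathbb R}\quad&\rho\\
\text{s.t.}\quad&c(x+z)-\rho\,c(x+y)+y\,f(x+y)-z\,f(x+y+1)\ge0\quad\forall(x,y,z)\in\mathcal I.
\end{aligned}\tag{1}
$$

> **Theorem.** For each $b=b_j$, the program in Eq. (1) has an optimal solution, and its value lies in $[0,1]$. Choose any optimal solutions $(f_j,\rho_j)$ and any $\lambda>0$. Put $\rho^{\rm opt}=\min_j\rho_j$ and
> $$T^{\rm opt}\Big(\sum_{j=1}^m\alpha_jb_j\Big)=\sum_{j=1}^m\alpha_j\,(\lambda f_j-b_j).\tag{2}$$
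>
> i) $T^{\rm opt}$ minimizes the price-of-anarchy over all local mechanisms, and
> $$\mathrm{PoA}(T^{\rm opt})=1/\rho^{\rm opt}=\max_j 1/\rho_j.$$
>
> ii) There is one game $G^\star\in\mathcal G$, with exactly $n$ users, such that $\mathrm{NashCost}(G^\star,T)/\mathrm{MinCost}(G^\star)\ge1/\rho^{\rm opt}$ for every local mechanism $T$.
>
> iii) If $\rho^{\rm opt}>0$ and $\lambda\ge1/\rho^{\rm opt}$, then all tolls in Eq. (2) are nonnegative.
>
> Statement i) also holds with coarse correlated equilibria in place of Nash equilibria.

Statements i) and iii) are the theorem of Paccagnan et al., and ii) is the stronger form of the lower bound that our proof provides. By iii), requiring nonnegative tolls costs nothing when $\rho^{\rm opt}>0$. When $\rho^{\rm opt}=0$, every mechanism has infinite price-of-anarchy, so levying no toll is optimal. The complete proof is in Sections 1–4 of the supplementary material below.

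One correction to the early version (1) is needed. It takes $\lambda=1$ and enforces nonnegative tolls by adding the constraints $f\ge b$ to the program. With those constraints the program can return the wrong value, as Section 5 shows. The journal version (2) removes them and obtains nonnegativity by rescaling, as we do in iii).

**Why the tolls cancel.** Suppose a user leaves some edges and joins others, and all edges have the same latency. Suppose also that, for each $u$, she leaves as many edges of load $u$ as she joins edges whose load becomes $u$. Then her cost does not change, whatever the tolls are.

The program in Eq. (1) has exactly this structure. Each constraint with $z\ge1$ bounds $f(u+1)$ from above in terms of $f(u)$, where $u=x+y$. Taking each $f(u+1)$ as large as possible selects one tight constraint per load. We weight these constraints so that $f$ cancels from their sum. Used as numbers of edges, the same weights make the tolls cancel from each user's comparison of her two actions.

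**An example with two users.** Let $n=2$ and $b(x)=x$. The pair $f=(1,7/5)$, $\rho=3/5$ satisfies the nine constraints of Eq. (1). With $\lambda=5/3$ it gives the tolls $\tau=(2/3,1/3)$. The tight triples are $(0,0,1)$, $(0,1,1)$ and $(1,1,0)$. They produce a game with six edges of latency $b$ and the following actions.

| User | Equilibrium action | Alternative action |
|---|---|---|
| 1 | $\{q_1,s_1,s_2\}$ | $\{p_1,q_2,s_1\}$ |
| 2 | $\{q_2,s_1,s_2\}$ | $\{p_2,q_1,s_2\}$ |

Let $g=b+T(b)$ for any local mechanism $T$. In the first allocation each user pays $g(1)+2g(2)$, and she pays the same if she alone switches. The two allocations have system costs $10$ and $6$. Hence no local mechanism improves on $5/3$, and the tolls above achieve it.

## Discussion and Conclusions

The proof explains why the optimal mechanism can be taken to be linear. The hardest game uses a single basis function on every edge, so the way a mechanism treats combinations of bases never enters the lower bound. The proof also shows that locality is needed only in a weak form. A planner who sees all of $G^\star$ does no better, provided edges with equal latencies receive equal toll functions.

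Like the original theorem, our result concerns unweighted users with arbitrary action sets. We do not claim that $G^\star$ is a routing game on a graph, and its number of edges may be large. We also do not revisit the separate results of (1, 2) on congestion-independent and marginal cost tolls. A congestion-independent toll cannot be chosen load by load, so the greedy step does not apply to it as it stands.

## Supplementary Material

### 1. Efficiency of the linear mechanism

**Lemma 1.** *Let $(f_j,\rho_j)$ be feasible for Eq. (1) with $b=b_j$, for each $j$, and let $\rho=\min_j\rho_j$. Under the tolls of Eq. (2), any two allocations $a,a'$ of a game in $\mathcal G$ satisfy*

$$
\frac1\lambda\sum_i\big[C_i(a_i',a_{-i})-C_i(a)\big]\le SC(a')-\rho\,SC(a).
$$

*Proof.* Write $\ell_e=\sum_j\alpha_{ej}b_j$, so that $\ell_e+\tau_e=\lambda\sum_j\alpha_{ej}f_j$. Let $x_e$, $y_e$, $z_e$ count the users who select $e$ in both allocations, only in $a$, and only in $a'$, respectively. Edges with $x_e=y_e=z_e=0$ contribute nothing, and every other edge has its triple in $\mathcal I$.

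A user who deviates alone pays the same as before on the edges she keeps. She leaves an edge $e$ at load $x_e+y_e$, and joins an edge $e$ at the new load $x_e+y_e+1$. The left-hand side therefore equals

$$
\sum_{e,j}\alpha_{ej}\big[z_ef_j(x_e+y_e+1)-y_ef_j(x_e+y_e)\big].
$$

By feasibility, and with $c_j(u)=u\,b_j(u)$, this is at most

$$
\sum_{e,j}\alpha_{ej}\big[c_j(x_e+z_e)-\rho_j\,c_j(x_e+y_e)\big]\le SC(a')-\rho\,SC(a).\qquad\square
$$

### 2. Solving the linear program

Fix one basis $b$. A *chain* is a sequence of triples $t_u=(x_u,y_u,z_u)\in\mathcal I$, for $u=0,\dots,k$, where $1\le k\le n$ and

$$
x_u+y_u=u\ \text{ for all }u,\qquad z_0,\dots,z_{k-1}\ge1,\qquad z_k=0.
$$

Give it the nonnegative integer weights

$$
w_u=z_0\cdots z_{u-1}\cdot y_{u+1}\cdots y_k,
$$

where empty products equal $1$. Then $w_k\ge1$, and $w_uz_u=w_{u+1}y_{u+1}$ for $u<k$. Since $y_0=z_k=0$, the following sum telescopes for **every** function $g$:

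$$
\sum_{u=0}^kw_u\big[y_u\,g(u)-z_u\,g(u+1)\big]=0.\tag{3}
$$

Finally, associate with the chain the two nonnegative numbers

$$
P=\sum_{u=0}^kw_u\,c(x_u+z_u),\qquad Q=\sum_{u=0}^kw_u\,c(u).
$$

**Lemma 2.** *The program in Eq. (1) has an optimal solution. Its value is*

$$
\rho^\star=\min\{P/Q:\ \text{chains with }Q>0\}\in[0,1].
$$

*Proof.* There are finitely many chains. Choose $k$ with $b(k)>0$. The chain $(0,0,1),\dots,(k-1,0,1),(k,0,0)$ has $P=Q=c(k)>0$, so $\rho^\star$ exists and lies in $[0,1]$. Every chain satisfies $P-\rho^\star Q\ge0$, including those with $Q=0$.

Given $(f,\rho)$, let $S(t)$ denote the left-hand side of the constraint of Eq. (1) indexed by $t$. By Eq. (3) with $g=f$, every chain satisfies

$$
\sum_{u=0}^kw_u\,S(t_u)=P-\rho\,Q.\tag{4}
$$

If $(f,\rho)$ is feasible, the left side is nonnegative, so $\rho\le\rho^\star$.

Conversely, set $\rho=\rho^\star$. Starting from $f(0)=0$, define successively, for $u=0,\dots,n-1$,

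$$
f(u+1)=\min_{\substack{(x,y,z)\in\mathcal I\\ x+y=u,\ z\ge1}}\frac{c(x+z)-\rho^\star c(u)+y\,f(u)}{z}.
$$

The index set is nonempty, because it contains $(u,0,1)$. Let $t_u$ attain the minimum. By construction, every constraint with $z\ge1$ holds, and $S(t_u)=0$.

Any remaining constraint is indexed by some $t=(x,y,0)$ with $k=x+y\in\{1,\dots,n\}$. Then $t_0,\dots,t_{k-1},t$ is a chain, and Eq. (4) reduces to

$$
w_k\,S(t)=P-\rho^\star Q\ge0.
$$

Since $w_k\ge1$, we get $S(t)\ge0$. Thus $(f,\rho^\star)$ is feasible. $\square$

### 3. A game that no local toll can repair

**Lemma 3.** *For every chain there is a game with $n$ users and latency $b$ on every edge, together with allocations $a,a'$, such that*

$$
SC(a)=nQ,\qquad SC(a')=nP,
$$

*and $a$ is a Nash equilibrium whenever all edges carry the same toll function.*

*Proof.* User $i$ has the action set $\{a_i,a_i'\}$, built as follows. For each $u\in\{0,\dots,k\}$ and each $r\in\{1,\dots,n\}$, create $w_u$ new edges and list the $n$ users in cyclic order starting from $r$. Put these edges

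- in both $a_i$ and $a_i'$ for the first $x_u$ users of the list,
- only in $a_i$ for the next $y_u$ users,
- only in $a_i'$ for the next $z_u$ users.

This is possible because $x_u+y_u+z_u\le n$. The $nw_u$ edges created for a given $u$ have load $u$ in $a$ and load $x_u+z_u$ in $a'$. This gives the two system costs.

As $r$ varies, each user occupies each position of the list exactly once. Among the edges created for $u$, a user who deviates alone from $a$ therefore leaves $w_uy_u$ edges at load $u$, and joins $w_uz_u$ edges at the new load $u+1$. If $\tau$ is the common toll function and $g=b+\tau$, then Eq. (3) gives

$$
C_i(a)-C_i(a_i',a_{-i})=\sum_{u=0}^kw_u\big[y_u\,g(u)-z_u\,g(u+1)\big]=0.
$$

She has no other deviation, so $a$ is a Nash equilibrium. $\square$

### 4. Proof of the theorem

Lemma 2 shows that each program has an optimal solution, with $\rho_j\in[0,1]$.

*Statement ii).* Choose $j$ with $\rho_j=\rho^{\rm opt}$. By Lemma 2, the basis $b_j$ has a chain with $Q>0$ and $P/Q=\rho^{\rm opt}$. Let $G^\star$ be the game that Lemma 3 builds from this chain. Any local mechanism $T$ places the same toll $T(b_j)$ on all its edges. Hence $\mathrm{NashCost}(G^\star,T)\ge nQ$ and $\mathrm{MinCost}(G^\star)\le nP$, so the ratio is at least $1/\rho^{\rm opt}$.

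*Statement i).* Apply Lemma 1 with $a$ a Nash equilibrium and $a'$ an optimal allocation. The left-hand side is nonnegative, so $\rho^{\rm opt}SC(a)\le SC(a')$. Together with ii), this gives

$$
\mathrm{PoA}(T^{\rm opt})\le1/\rho^{\rm opt}\le\mathrm{PoA}(T)
$$

for every local mechanism $T$, including $T^{\rm opt}$ itself.

A coarse correlated equilibrium is a random allocation $a$ with $\mathbb E\,C_i(a)\le\mathbb E\,C_i(a_i',a_{-i})$ for all $i$ and all $a_i'\in A_i$. Taking expectations in Lemma 1 gives the same upper bound on $\mathbb E\,SC(a)$. The lower bound persists because every Nash equilibrium is a coarse correlated equilibrium.

*Statement iii).* The constraint indexed by $(0,u,0)$ says that $f_j(u)\ge\rho_jb_j(u)$. Since $\lambda\rho_j\ge1$, we obtain $\lambda f_j\ge b_j$. $\square$

### 5. Other formulations of the program

This section is not used in the proof. It relates Eq. (1) to the programs printed in (1, 2).

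*The smaller constraint set of (2).* The journal version keeps only the triples with $xyz=0$ or $x+y+z=n$. This does not change the feasible set. Indeed, fix $u=x+y$ and $v=x+z$. The left-hand side of the constraint is then affine in $x$, which ranges over the integers from $\max\{0,u+v-n\}$ to $\min\{u,v\}$. The triples at both endpoints are retained, and their constraints imply the others. The theorem therefore holds verbatim for that program.

*The additional constraints of (1).* Take $n=2$ and $b(x)=x$, and add the constraints $f\ge b$. The triple $(0,0,1)$ gives $f(1)\le1$. The triple $(0,1,1)$ then gives

$$
\rho\le1+f(1)-f(2)\le0.
$$

The example in the main text shows that the optimal price-of-anarchy is $5/3$, so the correct value is $3/5$. The constraints $f\ge b$ must therefore be imposed on $\lambda f$ rather than on $f$, and statement iii) does this without loss.
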